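# SHARP CONSTANTS FOR THE PREDICTION GAIN OF THE WEIGHTED LASSO OVER LEAST SQUARES IN SPARSE REGRESSION WITH AN ARBITRARY FULL-RANK DESIGN

Claude

*Autonomous unpublished manuscript*

## Summary

Huang (2003) and Rosset & Zhu (2004) showed that a lightly penalized Lasso always predicts better than least squares. This paper determines how large a gain can be guaranteed for sparse coefficients, with no condition on their size or on the correlations between predictors. The model is Gaussian regression with known variance and any fixed design with $p$ linearly independent columns. Error means in-sample excess prediction error, and the penalty weights may depend on the design and the sparsity level.

For $k=o(\sqrt p)$, suitable weights remove at least a fraction $(1-o(1))/(2k-1)$ of the least squares error at every $k$-sparse coefficient vector. For $k=\lfloor p^\alpha\rfloor$, where $(m-1)/m<\alpha<m/(m+1)$ and $m$ is a positive integer, suitable weights remove at least a fraction $1/(2m-1)-o(1)$ for almost all supports and signs. Both constants are optimal: on some designs no sign-invariant convex penalty does better, even with oracle tuning. The optimal weights come from a fixed-point theorem, and a convex program gives weights with $1/(2k)$ in place of $1/(2k-1)$.

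*Key words:* collinearity; least squares estimator; phase transition; prediction error; weighted lasso.

## 1. Introduction

In the linear model $y=X\beta+\sigma z$, the weighted form of the Lasso (Tibshirani, 1996) is

$$\hat\beta_w=\arg\min_b\ \|y-Xb\|^2+2\sum_j w_j|b_j|,\qquad w_j\ge 0 .$$

Choosing positive weights amounts to choosing the units of the predictors, and a zero weight leaves a predictor unpenalized. The usual practice is to standardize the columns of $X$ and take every $w_j$ equal to $\gamma/2$.

Guarantees for the Lasso usually restrict the design, through restricted eigenvalues (Bickel, Ritov & Tsybakov, 2009) or, when the support and signs of $\beta$ are random, through coherence (Candès & Plan, 2009). The following property needs no such restriction. It was stated by Huang (2003), and its proof was completed by Rosset & Zhu (2004).

*For each full-rank $X$ and each $\beta$, every sufficiently small $\gamma>0$ gives the Lasso a smaller mean squared prediction error than least squares.*

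Their argument concerns the derivative of the error at $\gamma=0$. It gives neither a penalty that can be chosen without knowing $\beta$ nor a gain that is uniform in $\beta$. Since least squares is minimax, a uniform gain requires some assumption on $\beta$, and the natural one for the Lasso is sparsity. We therefore ask: if $\beta$ has $k$ non-zero components, what fraction of the least squares error can the Lasso be made to remove, *whatever the design*?

Collinearity is known to be harmful. It can force slow rates on the Lasso (Dalalyan, Hebiri & Lederer, 2017; Pathak & Ma, 2024) and on other coordinate-separable penalties (Zhang, Wainwright & Jordan, 2017), and a change of basis does not always help (Kelner *et al.*, 2021). Subset selection, by contrast, has error of order $\sigma^2k\log p$ on every design (Foster & George, 1994).

Two positive results are close to ours. Kelner *et al.* (2024) show that rescaling the predictors repairs the Lasso when the collinearity comes from a few latent variables or a few outlying eigenvalues. Chandrasekaran, Meka & Stavropoulos (2025) treat arbitrary designs and random supports by a change of basis. Their bound assumes a limit on $\|X\beta\|$, grows quadratically in $k$, and depends mildly on a condition number. Both papers give efficient algorithms and allow more predictors than observations. Neither determines the gain available on the worst design.

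We show that this gain is asymptotically the fraction $1/(2k-1)$ if the guarantee must cover every $k$-sparse vector and $k=o(\sqrt p)$. If a vanishing proportion of sign patterns may be excluded and $k=\lfloor p^\alpha\rfloor$, the limiting fraction is a step function of $\alpha$:

| Range of $\alpha$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac{m-1}m,\frac m{m+1})$ |
|---|---|---|---|---|
| Fraction removed | $1$ | $\frac13$ | $\frac15$ | $\frac1{2m-1}$ |

Thus a constant fraction can be saved on every design for sparsity far beyond $\sqrt p$. The matching lower bounds hold for all sign-invariant convex penalties. These include weighted versions of ridge regression, the elastic net, the group Lasso and SLOPE, so none of them improves on the weighted Lasso in the worst case.

Throughout, $X$ is a fixed $n\times p$ matrix of rank $p\ge3$ with columns $x_j$, the noise $z$ is standard normal, and $\sigma$ is known. For an independent copy $y_{\rm new}$ of $y$,

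$$\mathrm E\|y_{\rm new}-X\hat\beta_w\|^2=\sigma^2\big(n+R(w,\beta)\big),\qquad R(w,\beta)=\sigma^{-2}\,\mathrm E\|X(\hat\beta_w-\beta)\|^2 .$$

Least squares has $R=p$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $P_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$. Inequalities between symmetric matrices are in the positive semidefinite order.

The number $2k-1$ has a simple origin. If $2k-1$ columns nearly sum to zero, a $k$-sparse signal can occupy a majority of them. The penalty on these columns must then be so weak that it removes noise in only one of their $2k-1$ directions. The harder task is to show that no design is worse. Its main step is Lemma 3, which extracts $p/(2k-1)$ directions of removable noise from an arbitrary system of near-dependencies.

## 2. Sharp results

### 2.1. Statement of the theorems

A function $h:\mathbb R^p\to\mathbb R$ is *sign-invariant* if $h(\pm b_1,\dots,\pm b_p)=h(b)$ for all choices of signs. For a sign-invariant convex $h$, let $\hat\beta_h(\gamma)$ minimize $\|y-Xb\|^2+\gamma h(b)$, and put

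$$R^*(h,\beta)=\sigma^{-2}\,\mathrm E\inf_{\gamma\ge0}\|X(\hat\beta_h(\gamma)-\beta)\|^2 .$$

A lower bound on $R^*$ applies to every rule for choosing $\gamma$, including rules that use both $y$ and $\beta$. The function $h$ may depend on $X$, $\sigma$ and $k$, but not on $y$. A vector is *$k$-sparse* if it has at most $k$ non-zero components.

**Theorem 1.** *Let $1\le k\le p$.*

*(a) For every $X$ there are weights $w$, depending only on $X$, $\sigma$ and $k$, such that every $k$-sparse $\beta$ satisfies*

$$R(w,\beta)\le p-\frac p{2k-1}+17(2k-1)\sqrt{p\log p}\,.$$

*(b) There is a design with columns of unit length such that, for every sign-invariant convex $h$, some $k$-sparse $\beta$ satisfies*

$$R^*(h,\beta)\ge p-\frac p{2k-1}-(2k-1).$$

A *$k$-pattern* is a vector $s\in\{-1,0,1\}^p$ with exactly $k$ non-zero components.

**Theorem 2.** *Fix an integer $m\ge1$ and $\alpha\in(0,1)$. There are $c>0$ and $p_0$, depending only on $m$ and $\alpha$, such that the following hold for $p\ge p_0$.*

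*(a) Suppose $\alpha<m/(m+1)$. For every $X$ there are weights $w$, depending only on $X,\sigma,m,\alpha$, such that for each $k\le p^\alpha$ a proportion at least $1-p^{-c}$ of the $k$-patterns $s$ satisfy*

$$\sup_{\operatorname{sign}(\beta)=s}R(w,\beta)\le p-\frac p{2m-1}+p^{1-c}.$$

*(b) Suppose $\alpha>(m-1)/m$. There is a design with columns of unit length such that, for every sign-invariant convex $h$ and each $k$ with $p^\alpha\le k\le p$, a proportion at least $1-p^{-c}$ of the $k$-patterns $s$ satisfy*

$$\sup_{\operatorname{sign}(\beta)=s}R^*(h,\beta)\ge p-\frac p{2m-1}-p^{1-c}.$$

We do not claim that the remainder terms are optimal, and we do not determine the constant at the jump points $\alpha=m/(m+1)$. The weights in both theorems come from Brouwer's theorem, and some may be zero. The next result gives explicit weights that nearly attain Theorem 1(a). It also shows that standardization guarantees no positive fraction.

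**Theorem 3.** *(a) Put $q=1/(2k)$. The convex function*

$$\theta\mapsto\log\det\big(X^{\mathsf T}X+\operatorname{diag}(e^{\theta_1},\dots,e^{\theta_p})\big)-q\sum_j\theta_j$$

*has a minimizer $\theta$. With $w_j=\sigma\big(24q(1-q)e^{\theta_j}\log p\big)^{1/2}$, every $k$-sparse $\beta$ satisfies*

$$R(w,\beta)\le p-\frac p{2k}+16k+24\log p .$$

*(b) There is a design with columns of unit length on which $R^*(\|\cdot\|_1,\beta)\ge p-3$ for some $2$-sparse $\beta$. On the same design, for each $k$, a proportion at least $1-4/\sqrt k$ of the $k$-patterns are the signs of some $\beta$ with $R^*(\|\cdot\|_1,\beta)\ge p-p/\sqrt k-2$.*

Use Theorem 1(a) for $k\le p^{1/5}$ and Theorem 3(a) for larger $k$. Together with Theorem 1(b), they show that the best guaranteed saving is $(1+o(1))\,p/(2k-1)$ throughout the range $k=o(\sqrt p)$.

In the proofs we take $\sigma=1$ and $n=p$. This loses nothing, because the estimators depend on $y$ only through its projection onto the column space of $X$.

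### 2.2. Proof of Theorem 1(a)

Put $\lambda=(24\log p)^{1/2}$ and $t=2m-1$. We set $m=k$ at the end of this subsection, but keep $m$ general for use in Section 2.3.

Call $u$ a *certificate* for a sign vector $s$ if

$$|x_i^{\mathsf T}u|\le w_i\ \text{ for all } i,\qquad x_i^{\mathsf T}u=s_iw_i\ \text{ whenever } s_i\ne0. \tag{1}$$

Our first lemma reduces the problem to finding short certificates, together with many directions along which the columns are small compared with their weights. Its first step is the usual bound by the distance to a subdifferential (see Oymak & Hassibi, 2016).

**Lemma 1.** *Suppose $0\le B\le I$ and $\lambda\|Bx_i\|\le w_i$ for all $i$. Let $u_0$ be a certificate for $\operatorname{sign}(\beta)$, and let $r$ be the number of $i$ with $|x_i^{\mathsf T}u_0|>w_i/2$. Then*

$$R(w,\beta)\le p-\operatorname{tr}B+r+\|u_0\|^2+2 .$$

**Proof.** Let $f=X(\hat\beta_w-\beta)$ and let $u$ be any certificate for $\operatorname{sign}(\beta)$. The vectors $X^{\mathsf T}(z-f)$ and $X^{\mathsf T}u$ are subgradients of $\sum w_j|b_j|$ at $\hat\beta_w$ and $\beta$ respectively. Monotonicity gives $(z-f-u)^{\mathsf T}f\ge0$, so $\|f\|\le\|z-u\|$.

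Call the $r$ indices in the statement *heavy*. Let $P$ project onto the orthogonal complement of $\{Bx_i: i\text{ heavy}\}$. Then $x_i^{\mathsf T}BPz$ vanishes if $i$ is heavy or $w_i=0$, which covers the support of $\beta$. For every other $i$ it is centred normal with standard deviation at most $w_i/\lambda$. Hence the event $\mathcal E$ that $|x_i^{\mathsf T}BPz|\le w_i/2$ for all $i$ fails with probability at most $2pe^{-\lambda^2/8}=2p^{-2}$.

The vector $u=u_0+1_{\mathcal E}BPz$ is a certificate. Since $z-1_{\mathcal E}BPz$ is odd in $z$, it has mean zero, and

$$\mathrm E\|z-u\|^2\le\|u_0\|^2+\mathrm E\|(I-BP)z\|^2+\mathrm E\big(\|z\|^21_{\mathcal E^c}\big).$$

The middle term is $p-2\operatorname{tr}(BP)+\operatorname{tr}(B^2P)\le p-\operatorname{tr}(BP)\le p-\operatorname{tr}B+r$. By the Cauchy–Schwarz inequality the last term is at most $\{2p(p+2)/p^2\}^{1/2}\le2$. ∎

We build certificates from vectors $\xi_j$, which will be linear images of the $x_j$, and vectors $a_j$ such that

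$$\|a_j\|\le1,\qquad \xi_j^{\mathsf T}a_j=w_j,\qquad |\xi_i^{\mathsf T}a_j|\le w_i/t\quad(i\ne j). \tag{2}$$

The next lemma is the classical coherence argument (Donoho & Elad, 2003; Fuchs, 2004), with auxiliary vectors as in Juditsky & Nemirovski (2011).

**Lemma 2.** *Assume (2), and let $|J|\le m$. For any signs $(s_j)_{j\in J}$ there is a vector $a_J=\sum_{j\in J}\eta_ja_j$, linear in the signs, such that*

$$|\eta_j|\le t/m,\qquad \xi_j^{\mathsf T}a_J=s_jw_j\ \ (j\in J),\qquad |\xi_i^{\mathsf T}a_J|\le w_i\ \ \text{for all } i.$$

*In particular, $\|a_J\|\le t$.*

**Proof.** If $w_j=0$, take $\eta_j=0$. The equation for that $j$ then holds by (2). The remaining equations have coefficient matrix $(\xi_i^{\mathsf T}a_j/w_i)$, with unit diagonal and absolute off-diagonal row sums at most $(m-1)/t$. They have a unique solution, and $|\eta_j|\le\{1-(m-1)/t\}^{-1}=t/m$. For $i\notin J$ we get $|\xi_i^{\mathsf T}a_J|\le m(t/m)w_i/t=w_i$. ∎

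For linearly independent $\xi_1,\dots,\xi_p\in\mathbb R^p$ and positive weights, define

$$\varphi_j=\max\big\{\xi_j^{\mathsf T}a:\ \|a\|\le1,\ |\xi_i^{\mathsf T}a|\le w_i/t\ \ (i\ne j)\big\},\qquad H=\sum_i\frac{\xi_i\xi_i^{\mathsf T}}{w_i^2}. \tag{3}$$

Condition (2) can be met when $w_j\le\varphi_j$ for all $j$. We now show that the reverse inequalities supply the directions needed in Lemma 1. The proof uses the partitioning device of Lovász (1966), which also appears in the paving of non-negative matrices (Berman *et al.*, 1988).

**Lemma 3.** *If $w_j\ge\varphi_j$ for all $j$, there is a subspace $\mathcal F$ with $\dim\mathcal F\ge p/t$ and $\operatorname{tr}(P_{\mathcal F}H)\le p$.*

**Proof.** Dividing $\xi_j$ by $w_j$, we may assume that all weights equal one. By convex duality in (3) there are representations

$$\xi_j=r_j+\sum_{i\ne j}b_{ji}\xi_i,\qquad \|r_j\|+\frac1t\sum_{i\ne j}|b_{ji}|=\varphi_j\le1 .$$

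Put $Q_{ji}=|b_{ji}|/t$, $Q_{jj}=0$ and $\omega_j=1-\sum_iQ_{ji}$. Linear independence gives $\omega_j\ge\|r_j\|>0$. Thus $\pi^{\mathsf T}=\mathbf 1^{\mathsf T}(I+Q+Q^2+\cdots)$ is well defined and has positive components. The numbers $F_{ji}=\pi_jQ_{ji}$ satisfy

$$\sum_iF_{ji}=\pi_j-\pi_j\omega_j,\qquad \sum_iF_{ij}=\pi_j-1 .$$

Summing both identities over $j$ shows that $\sum_j\pi_j\omega_j=p$.

Partition the indices into $t$ classes, possibly empty, so as to minimize $\sum_{i\sim j}F_{ij}$, where $i\sim j$ means that $i$ and $j$ share a class. Moving $j$ to another class cannot lower this sum. Hence, for each $j$,

$$t\sum_{i:\,i\sim j}(F_{ij}+F_{ji})\le\sum_i(F_{ij}+F_{ji})=2\pi_j-1-\pi_j\omega_j. \tag{4}$$

Let $d_j$ be the distance from $\xi_j$ to the span of the vectors in the other classes. Projecting the representation of $\xi_j$ onto the orthogonal complement of that span gives

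$$d_j\le\omega_j+t\sum_{i:\,i\sim j}Q_{ji}d_i .$$

Multiply by $\pi_jd_j$, sum over $j$, and use $2d_id_j\le d_i^2+d_j^2$ and (4):

$$\sum_j\pi_jd_j^2\le\sum_j\pi_j\omega_jd_j+\frac12\sum_jd_j^2(2\pi_j-1-\pi_j\omega_j).$$

The terms $\pi_jd_j^2$ cancel, leaving

$$\sum_jd_j^2\le\sum_j\pi_j\omega_j(2d_j-d_j^2)\le\sum_j\pi_j\omega_j=p .$$

Take a largest class, and let $\mathcal F$ be the orthogonal complement of the vectors outside it. Then $\dim\mathcal F\ge p/t$, and $\operatorname{tr}(P_{\mathcal F}H)$ is the sum of $d_j^2$ over that class. ∎

We therefore want $w_j=\varphi_j$. Kelner *et al.* (2024) use a related idea, lowering weights until a restricted eigenvalue condition holds. Here we must choose the weights and the geometry together.

Fix $N>0$ and put $L=\lambda\sqrt N$. For $\tau>0$ let

$$\mathcal D_\tau=\big\{(T,w):\ T\text{ symmetric},\ 0<T\le I,\ \ \tau\le w_j\le\tau+L\|x_j\|\big\}.$$

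On $\mathcal D_\tau$ put $\xi_j=LT^{1/2}x_j$, and let $a_j$ be the maximizer in (3).

This maximizer is unique. Indeed, the objective increases along a direction orthogonal to all $\xi_i$ with $i\ne j$, so the convex set of maximizers lies on the unit sphere. The feasible set contains the origin in its interior and varies continuously. Hence $a_j$ and $\varphi_j$ are continuous on $\mathcal D_\tau$.

The next lemma includes an extra term $\Psi$, which is needed only in Section 2.3.

**Lemma 4.** *Let $\Psi\ge0$ be a continuous matrix function on $\mathcal D_\tau$ such that $T^{-1/2}\Psi T^{-1/2}$ is bounded. There is a point of $\mathcal D_\tau$ at which*

$$T+H/N+\Psi=I,\qquad w_j=\tau+\varphi_j\quad\text{for all } j. \tag{5}$$

*At this point there is an orthogonal projection $B$ with $\lambda\|Bx_i\|\le w_i$ for all $i$ and*

$$\operatorname{tr}B\ge p/t-2p/N-2\operatorname{tr}\Psi .$$

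**Proof.** Consider the continuous map $(T,w)\mapsto(T',w')$ given by

$$T'=\big\{I+T^{-1/2}(H/N+\Psi)T^{-1/2}\big\}^{-1},\qquad w_j'=\tau+\varphi_j .$$

The matrix $T^{-1/2}HT^{-1/2}=L^2\sum x_ix_i^{\mathsf T}/w_i^2$ is bounded on $\mathcal D_\tau$. So $c_\tau I\le T'\le I$ for some constant $c_\tau>0$. Also $0\le\varphi_j\le L\|x_j\|$. The compact convex subset of $\mathcal D_\tau$ on which $T\ge c_\tau I$ is therefore mapped into itself. Brouwer's theorem gives a fixed point, which satisfies (5).

Take $\mathcal F$ from Lemma 3. The compression of $H/N+\Psi$ to $\mathcal F$ has trace at most $p/N+\operatorname{tr}\Psi$. The number of its eigenvalues exceeding $\frac12$ is at most twice this trace. Let $\mathcal F'$ be the span of the other eigenvectors. For $a\in\mathcal F'$, (5) gives

$$a^{\mathsf T}Ha/N\le\tfrac12\|a\|^2\le a^{\mathsf T}Ta .$$

Consequently $u=T^{1/2}a$ satisfies

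$$(x_i^{\mathsf T}u)^2=(\xi_i^{\mathsf T}a)^2/L^2\le w_i^2\,a^{\mathsf T}Ha/L^2\le w_i^2\|u\|^2/\lambda^2 .$$

The projection $B$ onto $T^{1/2}\mathcal F'$ has the required properties. ∎

Suppose that $\operatorname{tr}\Psi\le\psi$ at these fixed points for every $\tau$. Let $\tau\to0$ along a sequence for which $T$, $w$, $B$ and the $a_j$ converge, and keep the same symbols for the limits. The limits satisfy (2) and the bounds on $B$, with $\psi$ in place of $\operatorname{tr}\Psi$. Because $H\le NI$ in (5), they also satisfy

$$\|\xi_i\|^2\le Nw_i^2\ \text{ for all } i,\qquad \sum_{i:\,w_i>0}\xi_i\xi_i^{\mathsf T}/w_i^2\le NI. \tag{6}$$

Say that $a$ *certifies* $s$ if (1) holds with $\xi_i^{\mathsf T}a$ in place of $x_i^{\mathsf T}u$. In that case $u_0=LT^{1/2}a$ is a certificate with $\|u_0\|^2\le\lambda^2N\|a\|^2$, and (6) gives $r\le4N\|a\|^2$. Since $\lambda^2+4\le28\log p$, Lemma 1 shows that whenever $a$ certifies $\operatorname{sign}(\beta)$,

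$$R(w,\beta)\le p-\frac pt+\frac{2p}N+2\psi+28N\|a\|^2\log p+2. \tag{7}$$

To finish, take $m=k$, $\Psi=0$ and $N=t^{-1}\{p/(14\log p)\}^{1/2}$. By Lemma 2, the signs of every $k$-sparse $\beta$ are certified by a vector of length at most $t$. The remainder in (7) is then at most $4\sqrt{14}\,t\sqrt{p\log p}+2\le17t\sqrt{p\log p}$. This proves Theorem 1(a).

### 2.3. Proof of Theorem 2(a)

The support is now much larger than $m$. We split it into clusters of size at most $m$ and combine the vectors that Lemma 2 gives for the clusters. The inequalities in that lemma can be tight, so even slight interference between clusters has to be cancelled exactly. We choose $\Psi$ to make this possible.

Let $N=p^{c_0}$, where $c_0>0$ is sufficiently small in terms of $m$ and $\alpha$, and take $p$ large. Constants $C$ depend only on $m$ and $\alpha$. Put

$$D=2+4N^3,\qquad \kappa=N^{-1}(1+2mD)^{-2m},\qquad \Delta=(DN^2/\kappa)^{2m}.$$

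Both $D$ and $\Delta$ are at most $N^C$, so they are arbitrarily small powers of $p$.

Given index sets $A_1,\dots,A_p$, write $A_J=\bigcup_{j\in J}A_j$. Let $E_J$ be the span of $\{\xi_i:i\in A_J\}\cup\{a_j:j\in J\}$, and let $P_J$ project onto it. Define *linked* sets recursively as follows. Singletons are linked. A set of size at most $2m$ is linked if it is the disjoint union of linked sets $J_1,J_2$ with $\|P_{J_1}P_{J_2}\|>1/N$.

**Lemma 5.** *There are $T$, $w$ and $a_1,\dots,a_p$ for which (2), (6) and (7) hold with $\psi=p/N$, and sets $A_j\ni j$ of size at most $D-1$, such that*

$$|\xi_i^{\mathsf T}a_j|\le w_i/N\quad(i\notin A_j),\qquad\sum_{J\text{ linked}}P_J\le\Delta I. \tag{8}$$

**Proof.** We first define $\Psi$ on $\mathcal D_\tau$. Put $\tilde a_j=T(T+\tau I)^{-1}a_j$. For index sets $J$ and $A$, let $Z$ have columns $\xi_i$ $(i\in A)$ and $\tilde a_j$ $(j\in J)$, and put

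$$\Pi_{J,A}=Z(Z^{\mathsf T}Z+\tau I)^{-1}Z^{\mathsf T}.$$

With $\theta$ uniform on $[1/(2N),1/N]$, let $A_j(\theta)=\{j\}\cup\{i:|\xi_i^{\mathsf T}a_j|>\theta w_i\}$. Define $\chi(\{j\},A)=\kappa\Pr(A_j(\theta)=A)$. For $2\le|J|\le2m$ define

$$\chi(J,A)=\sum\chi(J_1,A')\,\chi(J_2,A'')\operatorname{tr}\big(\Pi_{J_1,A'}\Pi_{J_2,A''}\big),$$

where the sum is over all splits of $J$ into non-empty disjoint sets $J_1,J_2$ and all $A',A''$ with $A'\cup A''=A$. Finally, set

$$\Psi=\sum_{1\le|J|\le2m}\ \sum_A\chi(J,A)\,\Pi_{J,A}.$$

All these functions are continuous. Since $0\le\Pi_{J,A}\le I$, the coefficients $\chi$ are non-negative and bounded uniformly in $\tau$. Also $\Pi_{J,A}\le ZZ^{\mathsf T}/\tau$, while $T^{-1/2}\xi_i=Lx_i$ and $\|T^{-1/2}\tilde a_j\|\le1/(2\sqrt\tau)$. Thus Lemma 4 applies.

At its fixed point, $H\le NI$ and $\Psi\le I$. The first inequality gives $\sum_i(\xi_i^{\mathsf T}a_j/w_i)^2\le N$, so $|A_j(\theta)|\le1+4N^3=D-1$. Hence $\operatorname{tr}\Pi_{J,A}\le2mD$ whenever $\chi(J,A)>0$.

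Let $\mu_g$ be the sum of $\chi(J,A)$ over $|J|=g$ and all $A$. Then $\mu_1=\kappa p$, and for $g\ge2$,

$$\mu_g\le\sum_{|J_1|<g}\sum_{A'}\chi(J_1,A')\operatorname{tr}(\Pi_{J_1,A'}\Psi)\le2mD(\mu_1+\dots+\mu_{g-1}).$$

It follows that $\operatorname{tr}\Psi\le\kappa p(1+2mD)^{2m}=p/N$.

The sets $A_j(\theta)$ are nested, so they take at most $D$ values. Let $A_j$ be a value of probability at least $1/D$. Let $\tau\to0$ along a sequence on which the $A_j$ are constant and $T,w,B,a_j,\tilde a_j,\chi$ and $\Pi$ all converge. Since

$$|\xi_i^{\mathsf T}(a_j-\tilde a_j)|\le\tfrac12L\|x_i\|\sqrt\tau,$$

we may use the limit of $\tilde a_j$ as our final $a_j$. Then (2), (6), (7) and the first part of (8) hold.

The limit of $\Pi_{J,A_J}$ is at least $P_J$. To see this, bound it below by replacing $\tau$ in the inverse with a fixed $\tau_0>\tau$, take the limit, and then let $\tau_0\to0$. Thus, when $\|P_{J_1}P_{J_2}\|>1/N$, the corresponding trace in the definition of $\chi$ has limit at least $\operatorname{tr}(P_{J_1}P_{J_2})>N^{-2}$. By induction, every linked $J$ has

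$$\lim\chi(J,A_J)\ge N^2\{\kappa/(DN^2)\}^{|J|}\ge1/\Delta .$$

The second part of (8) now follows from $\Psi\le I$. ∎

Fix the objects of Lemma 5. Let $V_J$ be a matrix whose columns are an orthonormal basis of $E_J$. Let $S$ be a uniformly random set of $k\le p^\alpha$ indices.

**Lemma 6.** *With probability at least $1-3/N$, both of the following hold.*

*(i) For every $i\notin A_S$, $\ \sum_{j\in S}(\xi_i^{\mathsf T}a_j)^2\le4w_i^2N^{-2}\log p$.*

*(ii) The set $S$ can be partitioned into clusters $J$ of size at most $m$ so that the matrix $V$ formed by placing their $V_J$ side by side satisfies $\|V^{\mathsf T}V-I\|\le C/N$.*

**Proof.** Let $S^+$ contain each index independently with probability $\rho=2p^{\alpha-1}$. We can couple the two sets so that $S\subseteq S^+$ except with probability at most $\exp(-p^\alpha/4)$.

For (i) we may assume $w_i>0$, by (6). The numbers $N^2(\xi_i^{\mathsf T}a_j/w_i)^2$, over those $j$ with $i\notin A_j$, lie in $[0,1]$. Since $a_ja_j^{\mathsf T}\le P_{\{j\}}$, their total is at most $N^3\Delta$ by (6) and (8). Their sum over $j\in S^+$ therefore has mean at most $\rho N^3\Delta\le1$. By the Chernoff bound it exceeds $4\log p$ with probability at most $e^2p^{-4}$. A union bound over $i$ gives (i).

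For (ii), note first that each $j$ belongs to at most $\Delta$ linked sets. If $E_{\{j\}}\ne\{0\}$, this follows from (8), because $P_J\ge P_{\{j\}}$ for $J\ni j$. If $E_{\{j\}}=\{0\}$, the only such set is $\{j\}$. The probability that $S^+$ contains a linked set of size greater than $m$ is thus at most $\Delta p\rho^{m+1}\le1/N$. This is where we use $\alpha<m/(m+1)$.

Outside that event, start from the singletons of $S$ and repeatedly merge two clusters with $\|P_JP_{J'}\|>1/N$, in some fixed order. Each merger produces a linked set, which must have size at most $m$. When the process stops,

$$\|V_J^{\mathsf T}V_{J'}\|\le1/N\quad\text{for distinct clusters } J,J'. \tag{9}$$

It remains to pass from (9) to an operator norm. Form $W_j$ by placing side by side the $V_J$ of all linked $J$ with $|J|\le m$ and $\min J=j$. Pad it with zeros to $\ell=\lceil mD\Delta\rceil$ columns. These matrices do not depend on $S$, and $\sum_jW_jW_j^{\mathsf T}\le\Delta I$. The block matrix $G=(W_j^{\mathsf T}W_l)_{j,l}$ therefore satisfies

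$$\|G\|\le\Delta,\qquad\sum_l\|W_j^{\mathsf T}W_l\|_F^2\le\Delta\ell .$$

Call distinct $j,l$ *neighbours* if $\|W_j^{\mathsf T}W_l\|_F>\rho^{1/8}$. Each index has at most $\Delta\ell\rho^{-1/4}\le\rho^{-1/2}$ neighbours. With $r_0=\lceil6/(1-\alpha)\rceil$, the probability that some index has at least $r_0$ neighbours in $S^+$ is at most $p\rho^{r_0/2}\le Cp^{-2}$.

Let $G'$ be $G$ with its diagonal blocks and the blocks between neighbours set to zero. Its entries are at most $\rho^{1/8}$ in absolute value. The norm of a symmetric block matrix is at most the largest sum of block norms along a row. Applying this to $G-G'$ gives $\|G'\|\le3\Delta^2\ell\rho^{-1/4}$.

We now use the following consequence of Tropp (2008, Theorem 1.1). There is an absolute constant $C_1$ such that, for every Hermitian $p\times p$ matrix $Y$ with zero diagonal, the principal submatrix indexed by $S^+$ satisfies

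$$\mathrm E\|Y_{S^+}\|\le C_1\log p\,\Big(\max_{j,l}|Y_{jl}|+\rho^{1/2}\|Y\|\Big).$$

Splitting into Hermitian and skew-Hermitian parts extends this to any $Y$ with zero diagonal, with $2C_1$ in place of $C_1$. Fixing a position within the blocks divides $G'$ into $\ell^2$ such matrices. Hence

$$\mathrm E\|G'_{S^+}\|\le2C_1\ell^2\log p\,\big(\rho^{1/8}+3\Delta^2\ell\rho^{1/4}\big)\le N^{-2},$$

and $\|G'_{S^+}\|\le1/N$ except with probability at most $1/N$.

Distinct clusters have distinct minima. Thus $V^{\mathsf T}V-I$ is the sum of a principal submatrix of $G'_{S^+}$ and a symmetric matrix with at most $r_0$ non-zero blocks in each row, each bounded by (9). Its norm is at most $(r_0+1)/N$. The exceptional probabilities total at most $3/N$. ∎

Condition on a set $S$ satisfying Lemma 6. The signs of a uniform $k$-pattern on $S$ are independent and symmetric. For each cluster take $a_J\in E_J$ from Lemma 2. Stack the vectors $V_J^{\mathsf T}a_J$ into a vector $v$, and put

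$$a=V(V^{\mathsf T}V)^{-1}v .$$

Then $V^{\mathsf T}a=v$, so $P_Ja=a_J$ for every cluster. Also $\|a\|^2\le2\|v\|^2\le2t^2k$. We check that $a$ certifies the pattern with high probability.

If $i\in A_J$ for some cluster, then $\xi_i\in E_J$ and $\xi_i^{\mathsf T}a=\xi_i^{\mathsf T}a_J$. The required conditions at $i$ hold by Lemma 2. This covers every $i\in S$, since $J\subseteq A_J$. If $w_i=0$, then $\xi_i=0$ and there is nothing to check.

For any other $i$, put $\zeta=\{(V^{\mathsf T}V)^{-1}-I\}V^{\mathsf T}\xi_i$, with blocks $\zeta_J$. By (6) and Lemma 6(ii), $\|\zeta\|^2\le Cw_i^2/N$. We have

$$\xi_i^{\mathsf T}a=\sum_J\big(\xi_i^{\mathsf T}a_J+\zeta_J^{\mathsf T}V_J^{\mathsf T}a_J\big).$$

The summands are independent and symmetric. The one indexed by $J$ is bounded in absolute value by $2\sum_{j\in J}|\xi_i^{\mathsf T}a_j|+t\|\zeta_J\|$. By Lemma 6(i), the squares of these bounds sum to at most $Cw_i^2/N$. Hoeffding's inequality gives $\Pr(|\xi_i^{\mathsf T}a|>w_i)\le2e^{-N/C}$.

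After a union bound over $i$, a proportion at least $1-4/N$ of the $k$-patterns are certified by a vector with $\|a\|^2\le2t^2p^\alpha$. For every $\beta$ with such a pattern, (7) gives

$$R(w,\beta)\le p-p/t+4p/N+56t^2Np^\alpha\log p+2 .$$

Theorem 2(a) follows with $c=c_0/2$.

### 2.4. Proofs of Theorems 1(b) and 2(b)

Write $\hat\beta=\hat\beta_h(\gamma)$ and $\hat u=y-X\hat\beta$, so that $X(\hat\beta-\beta)=z-\hat u$. It suffices to find a large subspace in which an accurate fit leaves almost no residual.

**Lemma 7.** *There are $\delta>0$ and $K<\infty$, depending only on $p$, with the following property. Let $\mathcal V$ be a subspace such that $\|P_{\mathcal V}\hat u\|\le\delta\|\hat u\|$ for all $z$ and $\gamma$ with $\|z-\hat u\|\le K$. Then $R^*(h,\beta)\ge\dim\mathcal V-1$.*

**Proof.** If $\|z-\hat u\|\le K$, then $\|z-\hat u\|\ge\|P_{\mathcal V}z\|-\delta(\|z\|+\|z-\hat u\|)$. So, for every $\gamma$,

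$$\|z-\hat u\|\ge\min\Big\{K,\ \frac{(\|P_{\mathcal V}z\|-\delta\|z\|)_+}{1+\delta}\Big\}.$$

The second moment of the right side depends on $\mathcal V$ only through its dimension. By dominated convergence it tends to that dimension as $\delta\to0$ and $K\to\infty$. ∎

Both lower bounds are trivial when $t=2m-1$ equals one, and Theorem 1(b) is trivial when $2k-1>p$. So assume $3\le t\le p$.

Take $X$ block diagonal, with $\lfloor p/t\rfloor$ blocks of size $t$ and an identity matrix on the remaining indices. Within each block the columns are

$$x_i=(1-\varepsilon^2)^{1/2}\Big(\frac t{t-1}\Big)^{1/2}\Big(e_i-\frac{\mathbf 1}t\Big)+\varepsilon\frac{\mathbf 1}{\sqrt t}\in\mathbb R^t,\qquad\varepsilon=\min\Big\{\frac12,\frac{\delta}{4m^2\sqrt p}\Big\},$$

where $e_i$ is the $i$th coordinate vector. These columns have unit length and are linearly independent, and their sum has length $t\varepsilon$. Put $K_1=1+K\|X^{-1}\|$ and $M=4K_1p/\varepsilon$.

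Let $h$ be sign-invariant and convex. For a block $\mathcal I$, let $h_{\mathcal I}$ be the maximum of $h(M\mathbf 1_J)$ over the $m$-element subsets $J$ of $\mathcal I$, attained at $J_{\mathcal I}$ say. A pattern $s$ *hits* $\mathcal I$ if $s_j=1$ for all $j\in J_{\mathcal I}$.

**Lemma 8.** *If $s$ hits $\mathcal I$, some $\beta$ with $\operatorname{sign}(\beta)=s$ satisfies*

$$R^*(h,\beta)\ge(t-1)\,\#\{\mathcal I':h_{\mathcal I'}\le h_{\mathcal I}\}-1 .$$

**Proof.** Write $J=J_{\mathcal I}$. Take $\beta_j=M+K_1$ on $J$ and $\beta_j=s_j$ elsewhere. Suppose $\|z-\hat u\|\le K$. Then $\hat\beta_j\ge M$ on $J$, and $\|\hat\beta-M\mathbf 1_J\|_\infty\le2K_1$. A sign-invariant convex function is non-decreasing in each $|b_j|$, so $h(\hat\beta)\ge h_{\mathcal I}$.

The vector $g=X^{\mathsf T}\hat u$ is a non-negative multiple of a subgradient of $h$ at $\hat\beta$. With $g^*=g^{\mathsf T}\hat\beta/M$, it follows that $g^{\mathsf T}b\le Mg^*$ whenever $h(b)\le h_{\mathcal I}$.

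We use this for two kinds of $b$. First take $b=\pm Me_j$, where $j$ lies in a block with $h_{\mathcal I'}\le h_{\mathcal I}$. Second, $(m/t)M\mathbf 1_{\mathcal I}$ is the average of the vectors $M\mathbf 1_{J'}$ over the $m$-element subsets $J'$ of $\mathcal I$, so we may take for $b$ any sign change of this vector. The results are

$$|g_j|\le g^*\quad(j\in\mathcal I',\ h_{\mathcal I'}\le h_{\mathcal I}),\qquad\sum_{j\in\mathcal I}|g_j|\le\frac tm\,g^*. \tag{10}$$

Every $|g_j|$ is at most $\|\hat u\|$, so $|g^*-\sum_{j\in J}g_j|\le2K_1p\|\hat u\|/M=\varepsilon\|\hat u\|/2$. Therefore

$$t\varepsilon\|\hat u\|\ge\sum_{j\in\mathcal I}g_j\ge2\sum_{j\in J}g_j-\sum_{j\in\mathcal I}|g_j|\ge\Big(2-\frac tm\Big)g^*-\varepsilon\|\hat u\| .$$

Since $2-t/m=1/m$, we obtain $g^*\le2m^2\varepsilon\|\hat u\|$.

Let $\mathcal V$ consist of the vectors that are supported on the blocks with $h_{\mathcal I'}\le h_{\mathcal I}$ and sum to zero on each of them. The form of the columns gives $\|P_{\mathcal V}\hat u\|\le2\|P_{\mathcal V}g\|$. By (10), this is at most $2\sqrt p\,g^*\le\delta\|\hat u\|$. Now apply Lemma 7. ∎

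For Theorem 1(b), take $m=k$, a block with the largest $h_{\mathcal I}$, and $s=\mathbf 1_{J_{\mathcal I}}$. Lemma 8 gives

$$R^*\ge(t-1)\lfloor p/t\rfloor-1\ge p-p/t-t .$$

For Theorem 2(b), consider the $\nu=\lceil p^{1-2c}\rceil$ blocks with the largest $h_{\mathcal I}$. A uniform $k$-pattern hits each of them with probability

$$\pi_0=2^{-m}\prod_{i=0}^{m-1}\frac{k-i}{p-i}\ge\Big(\frac k{4p}\Big)^m .$$

These events have non-positive covariances, because $(k-i)/(p-i)$ is non-increasing in $i$. By Chebyshev's inequality, none occurs with probability at most $1/(\nu\pi_0)$. Since $m(1-\alpha)<1$, this is at most $p^{-c}$ for small $c$ and large $p$. If one occurs, Lemma 8 gives

$$R^*\ge(t-1)(\lfloor p/t\rfloor-\nu)-1\ge p-p/t-p^{1-c},$$

as required.

### 2.5. Proof of Theorem 3

For part (a) we use a ridge version of the scaling of Forster (2002). The determinant in the statement equals $\sum_Ac_A\exp(\sum_{j\in A}\theta_j)$, where $A$ runs over all index sets and the $c_A$ are the complementary principal minors of $X^{\mathsf T}X$. These are all positive. The objective is therefore convex, and it is bounded below by a constant plus $\sum_j\{(\theta_j)_+-q\theta_j\}$. So it has a minimizer.

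At the minimizer put

$$\tilde X=X\operatorname{diag}(e^{-\theta_j/2}),\qquad\Omega=(I+\tilde X^{\mathsf T}\tilde X)^{-1},\qquad T=(I+\tilde X\tilde X^{\mathsf T})^{-1}.$$

Stationarity says that $\Omega_{jj}=q$ for all $j$, and hence $|\Omega_{ij}|\le q$. We also have

$$\operatorname{tr}T=qp,\qquad\tilde X^{\mathsf T}T\tilde X=I-\Omega,\qquad\tilde X^{\mathsf T}T^2\tilde X=\Omega-\Omega^2 .$$

The last identity gives $\|Tx_j\|^2\le q(1-q)e^{\theta_j}=w_j^2/\lambda^2$, so Lemma 1 applies with $B=T$.

Put $\xi_j=\lambda\sqrt q\,T^{1/2}x_j$ and $a_j=\xi_j/w_j$. The Gram matrix of the $a_j$ is $(I-\Omega)/(1-q)$. It has unit diagonal, norm at most $2$, and off-diagonal entries bounded in absolute value by $q/(1-q)=1/t$, where $t=2k-1$. Thus (2) holds with $m=k$.

Lemma 2 gives a vector $a=\sum\eta_ja_j$ certifying $s=\operatorname{sign}(\beta)$, and $\|a\|^2=\sum\eta_js_j\le t$. The certificate $u_0=\lambda\sqrt q\,T^{1/2}a$ has $\|u_0\|^2\le\lambda^2qt\le24\log p$ and $r\le4\sum_i(a_i^{\mathsf T}a)^2\le8t$. Since $8t+2\le16k$, Lemma 1 yields part (a).

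For part (b), take

$$x_p=e_p,\qquad x_j=(1-\varepsilon^{2j})^{1/2}e_p+\varepsilon^je_j\quad(j<p),\qquad\varepsilon=\min\Big\{\frac12,\frac\delta{4\sqrt p}\Big\}.$$

Suppose $s_i=1$ and $s_l=-1$ for some $i,l>d$. Choose $\beta$ with signs $s$ and with non-zero components larger than $K\|X^{-1}\|$ in absolute value. If $\|z-\hat u\|\le K$, then $\hat\beta_i>0>\hat\beta_l$, and the optimality conditions give

$$\gamma=(x_i-x_l)^{\mathsf T}\hat u\le4\varepsilon^{d+1}\|\hat u\| .$$

For $j\le d$, the conditions $|x_j^{\mathsf T}\hat u|\le\gamma/2$ and $|x_p^{\mathsf T}\hat u|\le\gamma/2$ imply $\varepsilon^j|\hat u_j|\le\gamma$. Hence $|\hat u_j|\le4\varepsilon\|\hat u\|$, and Lemma 7 gives $R^*\ge d-1$.

Taking $d=p-2$ proves the first claim. For the second, take $d=p-\lceil p/\sqrt k\rceil$. By the Chebyshev argument of Section 2.4, each of the two signs is absent from the last $p-d$ positions of a uniform $k$-pattern with probability at most $2/\sqrt k$. This completes the proof.

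## References

BERMAN, K., HALPERN, H., KAFTAL, V. & WEISS, G. (1988). Matrix norm inequalities and the relative Dixmier property. *Integral Equations Operator Theory* **11**, 28–48.

BICKEL, P.J., RITOV, Y. & TSYBAKOV, A.B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705–1732.

CANDÈS, E.J. & PLAN, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.* **37**, 2145–2177.

CHANDRASEKARAN, G., MEKA, R. & STAVROPOULOS, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

DALALYAN, A.S., HEBIRI, M. & LEDERER, J. (2017). On the prediction performance of the Lasso. *Bernoulli* **23**, 552–581.

DONOHO, D.L. & ELAD, M. (2003). Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *Proc. Natl. Acad. Sci. USA* **100**, 2197–2202.

FORSTER, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* **65**, 612–625.

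FOSTER, D.P. & GEORGE, E.I. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.* **22**, 1947–1975.

FUCHS, J.-J. (2004). On sparse representations in arbitrary redundant bases. *IEEE Trans. Inform. Theory* **50**, 1341–1344.

HUANG, F. (2003). A prediction error property of the Lasso estimator and its generalization. *Aust. N. Z. J. Stat.* **45**, 217–228.

JUDITSKY, A. & NEMIROVSKI, A. (2011). On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. *Math. Program.* **127**, 57–88.

KELNER, J.A., KOEHLER, F., MEKA, R. & ROHATGI, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

KELNER, J.A., KOEHLER, F., MEKA, R. & ROHATGI, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

LOVÁSZ, L. (1966). On decomposition of graphs. *Studia Sci. Math. Hungar.* **1**, 237–238.

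OYMAK, S. & HASSIBI, B. (2016). Sharp MSE bounds for proximal denoising. *Found. Comput. Math.* **16**, 965–1029.

PATHAK, R. & MA, C. (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

ROSSET, S. & ZHU, J. (2004). Corrected proof of the result of 'A prediction error property of the Lasso estimator and its generalization' by Huang (2003). *Aust. N. Z. J. Stat.* **46**, 505–510.

TIBSHIRANI, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58**, 267–288.

TROPP, J.A. (2008). Norms of random submatrices and sparse approximation. *C. R. Math. Acad. Sci. Paris* **346**, 1271–1274.

ZHANG, Y., WAINWRIGHT, M.J. & JORDAN, M.I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* **11**, 752–799.
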